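\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Oldest}{$\mathsf{Oldest}_\mathit{RND}$}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{rest}[thm]{Restriction}
\numberwithin{equation}{section}

\title[Reading random labels]{Reading random labels in the Robin Hood game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In the \emph{Robin Hood} game, $s(i)$ labelled bags enter a cave on day $i$,
and Robin takes out $r(i)$ bags on night $i$. His goal is that no bag stays
forever.

Gasarch, Golub, and Srinivasan, and later Tsaban, determined when certain
random strategies that ignore the labels succeed. We ask whether labels that
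are independent and uniform in $[0,1]$ can be of any use to Robin. Without
historical memory they cannot: for all $r$ and $s$, if uniformly random removal
loses, then so does every Borel strategy. With historical memory they can,
because Robin may leave himself messages by his choice of the bags to remove.
Under monotonicity and growth assumptions, we find the exact condition for a
winning Borel strategy to exist. For $r=1$, under these assumptions, memory
begins to help at about $i/\log\log i$ days.
\end{abstract}

\maketitle

\section{The game against a random Sheriff}\label{intro}

Fix $r,s:\N\to\N$ with $1\le r(i)<s(i)$, and a \emph{memory bound}
$b:\N\to\N\cup\{0\}$ with $b(i)\le i$ and $b(i+1)\le b(i)+1$.
Round $i$ of the game $RH(r,s,b)$ has two parts.
\begin{enumerate}
\item During the day, the Sheriff adds $s(i)$ bags, with new labels, to a cave.
\item At night, Robin takes out $r(i)$ bags. He knows $i$, the set of labels in
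the cave, and the arrival day of each bag in the cave that came after day
$i-b(i)$.
\end{enumerate}
Robin wants every bag to be taken out at some time. Our Sheriff is
\emph{random}: the labels $X_1,X_2,\dots$, listed in order of arrival, are
independent and uniform in $[0,1]$. A \emph{strategy} chooses the bags on each
night as a Borel function of what Robin knows and of a random seed. The seed is
independent of the labels and may be consulted every night. As in \cite{Ts},
\emph{Robin wins almost surely} if each bag has probability $0$ of staying
forever, and \emph{the Sheriff wins almost surely} if the supremum of these
probabilities is $1$.

The game goes back to Gale; for deterministic strategies with limited memory
see \cite{CL,SW}. Write
\[
S(i)=\sum_{j\le i}s(j),\qquad R(i)=\sum_{j\le i}r(j),\qquad L(i)=S(i)-R(i).
\]
Gasarch, Golub, and Srinivasan \cite{GGS} proved that removing bags uniformly at
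random wins almost surely exactly when $\sum r(i)/(L(i)+r(i))$ diverges. Since
$L(i)+r(i)\le S(i)$, this holds if the series
\begin{equation}\label{first}
\sum_i\frac{r(i)}{S(i)}
\end{equation}
diverges. If \eqref{first} converges, then $R(i)=o(S(i))$ by Kronecker's lemma,
so their series converges too.

Tsaban \cite{Ts} introduced the bound $b$ and the strategy \Oldest, which picks
at random among the bags that are oldest as far as Robin can tell. With
$\tilde L(i)=S(i-b(i))-R(i-1)$, and provided that $\tilde L(i)>r(i)$ for large
$i$, he showed that \Oldest{} wins almost surely if $\sum r(i)/\tilde L(i)$
diverges, and loses almost surely otherwise. Both papers discuss a random
Sheriff, who makes no difference to these two strategies.

Can Robin do better by reading the labels? A random label says nothing about the
age of its bag. However, the cave stops being a random sample once Robin has
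chosen what to remove from it, and a choice of $r$ bags out of $n$ can leave a
record of about $r\log(n/r)$ bits. Thus symmetry does not settle the question,
even when $b\equiv0$. In that case the answer is negative.

\begin{thm}\label{zero}
Let $b\equiv0$, and let $r$ and $s$ be arbitrary. If
$\sum r(i)/(L(i)+r(i))<\infty$, then the random Sheriff wins almost surely
against every strategy. Consequently, Robin has an almost-surely winning
strategy if and only if uniformly random removal is one.
\end{thm}

With historical memory the answer changes. We determine it under the following
assumption.

\begin{rest}\label{rest}
The functions $r$ and $b$ are nondecreasing, and there is an integer
$\Lambda\ge2$ such that $S(i+1)\le\Lambda S(i-b(i))$ for all large $i$.
\end{rest}

The growth condition holds, for example, if $s$ is exponential and $b$ is
bounded, or if $s$ is a polynomial and $b(i)\le i/2$. Under Restriction
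\ref{rest}, convergence of \eqref{first} gives $\tilde L(i)\ge S(i)/(2\Lambda)$
for large $i$. So in this range, memory does not help \Oldest. Let
\[
w(i)=R(i-1)-R(i-b(i)-1)
\]
be the number of bags removed during the $b(i)$ nights before night $i$, and let
$h(u)=u\log(e/u)$, with $h(0)=0$. Consider the series
\begin{equation}\label{second}
\sum_i\frac{s(i)}{S(i)}\,h\Bigl(\frac{w(i)}{S(i)}\Bigr).
\end{equation}

\begin{thm}\label{main}
Assume Restriction \ref{rest}, and let the Sheriff be random.
\begin{enumerate}
\item If at least one of the series \eqref{first} and \eqref{second} diverges,
then Robin has an almost-surely winning strategy.
\item If both converge, then the Sheriff wins almost surely against every
strategy.
\end{enumerate}
\end{thm}

Theorems \ref{zero} and \ref{main}(2) are proved in Sections \ref{hide} and
\ref{sheriff}, and Theorem \ref{main}(1) in Section \ref{robin}. Section
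\ref{helps} gives games where the two series behave differently.

Two ideas come from elsewhere. That noise makes entropy Lipschitz in the Hamming
distance was shown, for product channels, by Polyanskiy and Wu \cite{PW}. Lemma
\ref{calm} is an analogue in which the noise is interleaved with adaptive
deletions. Robin's strategy combines writing by means of a random linear
function, in the spirit of coding for defective memories \cite{KT}, with
approximate membership tests \cite{Bl} (see \cite{PSW} for growing sets).

Logarithms are natural, $H$ is entropy, and $\mathrm{KL}$ is relative entropy.

\section{Old bags resemble new ones}\label{hide}

Fix a deterministic strategy. Let $D_t$ be the set of labels removed before bag
$t$ arrives. It is a function of $X_1,\dots,X_{t-1}$, and its size is
\[
\rho(t)=\sum_{i:\,S(i)<t}r(i).
\]
Put $V_t=\{X_1,\dots,X_t\}$ and $W_t=V_t\setminus D_t$. For $0<\theta<1$, call
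$T\ge2$ \emph{$\theta$-calm} if
\[
\rho(T)-\rho(t)\le\theta(T-t)\qquad(0\le t\le T).
\]
We first show that at a calm time, removal has lowered the entropy of the cave
by only $O(\theta T)$, rather than by $\theta T\log(1/\theta)$.

\begin{lem}\label{step}
Let $|\Omega|=M$, and let $E\subseteq A\subseteq\Omega$ be random sets of fixed
sizes. Given $(A,E)$, let $B$ be a uniformly random $\beta$-element subset of
$\Omega\setminus A$, where $\beta\ge1$. Put $U=(A\setminus E)\cup B$. Every
random set $U^+$ with $U\subseteq U^+\subseteq\Omega$ and $|U^+\setminus U|=d$
satisfies
\[
H(U^+)\le H(U)+d\log(M/\beta)+|E|\beta/M.
\]
\end{lem}
\begin{proof}
Call a set $u$ \emph{compatible} with $(A,E)$ if $u\cap A=A\setminus E$ and
$|u\setminus A|=\beta$. With $Q=\binom{M-|A|}{\beta}$, we have
$\Prob(U=u)=\Prob(u\text{ is compatible})/Q$. For $v\subseteq\Omega$ of size
$|U|+d$, let
\[
q(v)=\Prob(v\text{ contains a compatible set})/Q.
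\]
Then $q(v)\ge\Prob(U=u)$ whenever $u\subseteq v$. A set $v$ that contains a
compatible set consists of $A\setminus E$, some $j\le d$ elements of $E$, and
$\beta+d-j$ elements outside $A$. Hence
\[
\sigma:=\sum_vq(v)\le\sum_{j\le d}\binom{|E|}{j}\Bigl(\frac M\beta\Bigr)^{d-j}
\le\Bigl(\frac M\beta\Bigr)^de^{|E|\beta/M}.
\]
By Gibbs' inequality, $H(U^+)\le\E\log(\sigma/q(U^+))\le\log\sigma+H(U)$.
\end{proof}

For the rest of this section, $T$ is $\theta$-calm, and $\Omega$ is a fixed set
of labels with $2T\le M=|\Omega|\le C_0T$. The sequence $X=(X_1,\dots,X_T)$ is
drawn uniformly from $\Omega$ without replacement. We write $V=V_T$ and $W=W_T$.
Constants $C$ depend only on $C_0$.

\begin{lem}\label{calm}
Let $Y$ take finitely many values and be conditionally independent of
$(X_t)_{t>T/2}$ given $(X_t)_{t\le T/2}$. Then $H(V,Y)\le H(W,Y)+C\theta T$.
\end{lem}
\begin{proof}
Let $2^\ell\le T/2<2^{\ell+1}$. Put $E_l=D_{T-2^l}$ for $0\le l\le\ell$, and
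$E_{\ell+1}=\emptyset$. Calmness gives $E_0=D_T$, $|E_l|\le\theta T$, and
$|E_l\setminus E_{l+1}|\le4\theta2^l$. Conditionally on $Y$, apply Lemma
\ref{step} with $\beta=2^l$, $A=V_{T-\beta}$, $E=E_l$, $B=V\setminus A$, and
$U^+=V\setminus E_{l+1}$. We obtain
\[
H(V\setminus E_{l+1}\mid Y)\le H(V\setminus E_l\mid Y)
+\theta2^l\bigl(4\log(C_0T/2^l)+1\bigr).
\]
Now sum over $0\le l\le\ell$.
\end{proof}

Next, let Robin play a second time. Fix a set $\Gamma\subseteq[1,T/2]$ of
\emph{shared} indices, and write $X(I)=\{X_t:t\in I\}$. Let $X'_t=X_t$ for
$t\in\Gamma$. Given $X$, draw the other entries of $X'=(X'_1,\dots,X'_T)$
uniformly, without replacement, from $\Omega\setminus X(\Gamma)$. The pair
$(X,X')$ is symmetric. Primes will refer to the play against $X'$.

\begin{lem}\label{compare}
Let $I\subseteq[1,T/2]$, let $J$ be either $X(I)$ or $X(I)\cap X'(I)$, and put
\[
\alpha=\E|J\cap V\cap V'|\,/\,\E|V\cap V'|.
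\]
Let $\Delta$ be a function of $(X,X')$ with at most $e^m$ values. Let
$G:\Omega\to\mathbb R$ be determined by $(W,W',\Delta)$ and vanish outside
$W\cap W'$. Then
\[
\Bigl|\E\sum_{x\in J}G(x)-\alpha\,\E\sum_{x\in\Omega}G(x)\Bigr|
\le C\Bigl((\theta T+m+\log T)\,\E\sum_{x\in\Omega}G(x)^2\Bigr)^{1/2}.
\]
\end{lem}
\begin{proof}
Given $(X,X')$, choose independent bits $\xi(x)$, $x\in\Omega$, with mean $2/3$
on $J$ and $1/3$ elsewhere. We identify sets with their indicators, so that
$(\xi,V,V')$ has a coordinate in $\{0,1\}^3$ for each $x$. All coordinates have
the same law $\pi$. A given $x$ is outside $X(\Gamma)$ with probability at least
$3/4$. On this event it belongs to $V$ and to $V'$ independently, each with
probability $(T-|\Gamma|)/(M-|\Gamma|)\in[1/(2C_0),1/2]$. So all eight atoms of
$\pi$ have mass at least $1/C$.

We claim that
\begin{equation}\label{types}
\mathrm{KL}\bigl((\xi,V,V')\,\|\,\pi^\Omega\bigr)\le8\log(M+1).
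\end{equation}
The sets $I$ and $\Gamma$ cut $[1,T]$ into four parts. The \emph{type} of $x$ in
$X$ is the part containing its index, or a fifth type if $x\notin V$. Define its
type in $X'$ likewise. Suppose that the pairs of types are instead drawn
independently for the different $x$, each from its true law. Conditioning on the
correct number of elements of each type, in both sequences, restores the true
joint law. A multinomial vector with at most $M$ trials, $a$ classes, and
integer means equals its mean with probability at least $(M+1)^{-a}$
\cite[Theorem 11.1.4]{CT}. Apply this to the five types in $X$, and then to the
three unshared types in $X'$. The conditioning event has probability at least
$(M+1)^{-8}$, and \eqref{types} follows.

Apply Lemma \ref{calm} to $X'$ with $Y=(\xi,V)$, and to $X$ with $Y=(\xi,W')$.
Its hypothesis holds because $I,\Gamma\subseteq[1,T/2]$. This gives
\[
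H(\xi,V,V')\le H(\xi,W,W')+C\theta T.
\]
The vectors $(\xi,V,V')$ and $(\xi,W,W')$ differ in at most $2\theta T$
coordinates, so their log-probabilities under $\pi^\Omega$ differ by at most
$C\theta T$. Therefore
\[
\mathrm{KL}\bigl((\xi,W,W')\,\|\,\pi^\Omega\bigr)\le C(\theta T+\log T).
\]

Let $Q_{W,W'}$ be the law that $\pi^\Omega$ gives to the first component when
the other two equal $(W,W')$. It is a product measure, with mean
$p=(1+\alpha)/3$ on $W\cap W'$. By the chain rule and $H(\Delta)\le m$, the
expected relative entropy of the law of $\xi$ given $(W,W',\Delta)$, with
respect to $Q_{W,W'}$, is at most $K=C(\theta T+\log T)+m$. The variational
formula for relative entropy and Hoeffding's lemma now give, for all real
$\tau$,
\[
\tau\,\E\sum_x(\xi(x)-p)G(x)\le K+\frac{\tau^2}8\,\E\sum_xG(x)^2.
\]
The expectation on the left equals $(\E\sum_JG-\alpha\,\E\sum_\Omega G)/3$.
Optimizing over $\tau$ completes the proof.
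\end{proof}

\section{When the Sheriff wins}\label{sheriff}

We need a condensation test for \eqref{second}.

\begin{lem}\label{condense}
Assume Restriction \ref{rest}, and let $2\le S(i_{k+1})/S(i_k)\le C$ for all
$k$. Then \eqref{second} converges if and only if $\sum_kh(w(i_k)/S(i_k))$ does.
\end{lem}
\begin{proof}
The function $w$ is nondecreasing, and $h(u)\le Ch(v)$ whenever $u,v\in[0,1]$
and $u\le Cv$. So for $i_k<i\le i_{k+1}$,
\[
\frac1C\,h\Bigl(\frac{w(i_k)}{S(i_k)}\Bigr)\le h\Bigl(\frac{w(i)}{S(i)}\Bigr)
\le C\,h\Bigl(\frac{w(i_{k+1})}{S(i_{k+1})}\Bigr).
\]
The sum of $s(i)/S(i)$ over these $i$ is between $1/2$ and $C$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{zero} and \ref{main}(2)]
Call the hypothesis of Theorem \ref{zero} case A, and that of Theorem
\ref{main}(2) case B. In both, \eqref{first} converges. In case A put
$\Lambda=2$. Let $\lambda=8\Lambda^2$ and $n_k=\lambda^k$. Throughout, $k$ is
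large and constants depend only on $\Lambda$.

\smallskip\noindent\emph{Calm times.}
Put $\theta_k=\rho(n_{k+1})/n_k$. Changing the order of summation shows that
$\sum\theta_k\le C\sum r(i)/S(i)<\infty$. In case A let $t^*=8n_k$. In case B
let $t^*$ be the least value of $S$ that is at least $8n_k$, so that
$t^*\le8\Lambda n_k$. Let $T_k$ maximize $\theta_kt-\rho(t)$ over the integers
$0\le t\le t^*$. Then $T_k$ is $\theta_k$-calm. Also
$\theta_kT_k\ge\theta_kt^*-\rho(t^*)\ge7\theta_kn_k$, and hence
\[
7n_k\le T_k\le n_{k+1}.
\]

In case B, $T_k=S(d_k)$ for some day $d_k$, since otherwise $T_k+1$ would give a
larger value. The function $i-b(i)$ is unbounded and has increments $0$ and $1$,
so there is a night $i_k$ with $i_k-b(i_k)=d_k$. It satisfies
$7n_k\le S(i_k)\le\Lambda T_k\le n_{k+1}$. Let $\Delta_k$ be the set of the
$w(i_k)$ labels removed on nights $d_k,\dots,i_k-1$, and put
\[
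\delta_k=\theta_k+k/n_k+h\bigl(w(i_k)/S(i_k)\bigr).
\]
In case A, put $\Delta_k=\emptyset$ and omit the last term. By Lemma
\ref{condense}, $\sum\delta_k<\infty$ in both cases.

\smallskip\noindent\emph{A second moment.}
Fix a deterministic strategy and an integer $K$, and define
\[
\varphi_k(j)=\Prob\bigl(X_j\in D_{n_{K+1}}\mid X_1,\dots,X_{n_{k+1}}\bigr).
\]
For each $j$ this is a martingale in $k$. Let $Z_k=(X_t)_{T_k<t\le n_{k+1}}$.
There is a Borel function $F_k$ such that
\begin{equation}\label{state}
\varphi_k(j)=F_k(X_j,W_{T_k},\Delta_k,Z_k)\quad\text{whenever }X_j\in W_{T_k}.
\end{equation}
For $k>K$ take $F_k=0$. Let $k\le K$. In case A, the play after the arrival of
bag $T_k$ is determined by $W_{T_k}$ and the later labels. In case B, from night
$i_k$ on Robin cannot tell apart the days up to $d_k$. So the play from that
night on is determined by $W_{T_k}$, $\Delta_k$, and the later labels. The bags
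in $\Delta_k$ are removed before bag $n_{k+1}$ arrives. Integrating over the
labels after $n_{k+1}$ gives \eqref{state}.

Let $B_k$ be the set of integers in $(n_k,2n_k]$, and put
\[
P_k=\frac1{n_k}\sum_{j\in B_k}\E\varphi_k(j)^2,\qquad
u_k=\frac1{n_k}\sum_{j\in B_k}\E\bigl(\varphi_{k+1}(j)-\varphi_k(j)\bigr)^2.
\]
By the martingale property, $P_k+u_k$ is the average of $\E\varphi_{k+1}(j)^2$
over $B_k$. We will compare it with $P_{k+1}$, the average of the same quantity
over $B_{k+1}$, and prove that for $0<\varepsilon\le1/2$,
\begin{equation}\label{rec}
P_k+u_k\le P_{k+1}+\varepsilon(u_{k-1}+u_k)
+C(\delta_k+\delta_{k+1})/\varepsilon.
\end{equation}

\smallskip\noindent\emph{Two plays.}
Fix $k$ and write $\delta=\delta_k+\delta_{k+1}$. Let $\Omega$ consist of
$2T_{k+1}$ independent uniform points of $[0,1]$. Draw the first $T_{k+1}$
entries of $X$ and $X'$ from $\Omega$ as in Section \ref{hide}, with shared
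indices
\[
\Gamma=[1,n_k]\cup(T_k,n_{k+1}].
\]
Continue both sequences with the same fresh uniform labels. Each of $X$ and $X'$
is then a play of the random Sheriff.

For $l\in\{k,k+1\}$, condition on $\Omega$ and on $Z_l=Z_l'$. The first $T_l$
entries of the two sequences are now as in Lemma \ref{compare}, with
$C_0=2\lambda^2$. (For $l=k$ the universe is $\Omega$ without the entries of
$Z_k$, and the shared indices are $[1,n_k]$.) In case B, each of $\Delta_l$ and
$\Delta'_l$ is a $w(i_l)$-element subset of a fixed set of size at most
$3n_{k+2}$. So in both cases $\Delta=(\Delta_l,\Delta_l')$ has at most
$\exp(Cn_k\delta)$ values.

Write $\varphi_l[x]=\varphi_l(j)$ when $x=X_j$, and define $\varphi'_l[x]$
likewise from $X'$. For a Borel function $g:[0,1]^2\to[-1,1]$, let
$G(x)=g(\varphi_l[x],\varphi'_l[x])$ on $V_{T_l}\cap V'_{T_l}$, and $G(x)=0$
elsewhere. Put
\[
\av G_J=\frac1{n_k}\,\E\sum_{x\in J}G(x),\qquad\av G=\av G_\Omega.
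\]
By \eqref{state}, Lemma \ref{compare} applies to $G$ restricted to
$W_{T_l}\cap W'_{T_l}$. This restriction changes at most $2\theta_lT_l$ values.
The number $\alpha$ does not depend on the conditioning, so averaging gives
\begin{equation}\label{cmp}
|\av G_J-\alpha\av G|\le C\sqrt{\delta\av{G^2}}+C\delta
\end{equation}
for the sets $J$ allowed in that lemma. In particular,
\begin{equation}\label{pos}
\av G\le C(\av G_J+\delta)\quad\text{if }0\le G\le1\text{ and }
\alpha\ge1/(2\lambda^4).
\end{equation}
Let $G_l$ be the function $G$ obtained from $g(y,y')=(y-y')^2$. We use these
inequalities three times.

First take $l=k$ and $J=X(B_{k-1})$, so that $\alpha\ge\lambda^{-2}$. For
$j\in B_{k-1}$ we have $X_j=X'_j$ and $\varphi_{k-1}(j)=\varphi'_{k-1}(j)$.
Hence $\av{G_k}_J\le4u_{k-1}$, and \eqref{pos} gives
\[
\av{G_k}\le C(u_{k-1}+\delta).
\]

Next take $l=k+1$ and $J=X(B_k)\cap X'(B_k)$. Here
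$\E|J|\ge n_k^2/(2n_{k+2})$, so $\alpha\ge1/(2\lambda^4)$. On $J$,
\[
G_{k+1}\le3\bigl((\varphi_{k+1}-\varphi_k)^2+G_k
+(\varphi'_{k+1}-\varphi'_k)^2\bigr).
\]
Thus $\av{G_{k+1}}_J\le6u_k+3\av{G_k}$, and \eqref{pos} gives
\begin{equation}\label{var}
\av{G_{k+1}}\le C(u_{k-1}+u_k+\delta).
\end{equation}

Finally take $l=k+1$ and $g(y,y')=y^2-y'^2$, so that $G^2\le4G_{k+1}$. Let
$j\le T_{k+1}$ be unshared. Given $\Omega$ and $X$, the label $X_j$ lies in
$V'_{T_{k+1}}$ with probability
$\kappa=(T_{k+1}-|\Gamma|)/(2T_{k+1}-|\Gamma|)\ge1/4$. Given $\Omega$ and $X'$,
it is uniform in $\Omega\setminus X'(\Gamma)$. Therefore
\[
\E G(X_j)=\kappa\,\E\varphi_{k+1}(j)^2-\gamma,
\]
where $\gamma$ does not depend on $j$. Apply \eqref{cmp} to $J=X(I)$ for
$I=B_k$ and for $I=B_{k+1}$. Both sets of indices are unshared and lie in
$[1,T_{k+1}/2]$, and $\alpha/|I|$ is the same for both. Multiply by $n_k/|I|$
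and subtract. The terms $\gamma$ and $\av G$ cancel, leaving
\[
\kappa\,|P_k+u_k-P_{k+1}|\le C\sqrt{\delta\av{G_{k+1}}}+C\delta.
\]
Together with \eqref{var}, this proves \eqref{rec}.

\smallskip\noindent\emph{Conclusion.}
The bags in $B_{K+1}$ arrive after bag $n_{K+1}$, so $P_{K+1}=0$. Sum
\eqref{rec} over $k_0\le k\le K$. Since $2\varepsilon\le1$ and $u_{k_0-1}\le1$,
\[
P_{k_0}\le\varepsilon+\frac C\varepsilon\sum_{k\ge k_0}\delta_k.
\]
The average, over $j\in B_{k_0}$, of the probability that bag $j$ is removed
before bag $n_{K+1}$ arrives is at most $\sqrt{P_{k_0}}$. Our bound depends
neither on $K$ nor on the strategy. We may thus let $K\to\infty$ and integrate
over Robin's seed. Taking $\varepsilon$ small and then $k_0$ large, we find bags
whose probability of ever being removed is arbitrarily small.
\end{proof}

\section{Writing in the cave}\label{robin}

Robin's plan is to keep, in the cave, a list of tests that his old bags pass and
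that most new bags fail.

\begin{proof}[Proof of Theorem \ref{main}(1)]
If \eqref{first} diverges, uniformly random removal wins. So assume that
\eqref{first} converges and \eqref{second} diverges. Then $R(i)=o(S(i))$. We
will use the bound $h(u)\le2\sqrt u$. It shows that $w$ is unbounded, and hence
$w(i)\to\infty$. Constants may now depend on $r$, $s$, and $b$.

The digits of a label supply infinitely many independent uniform random
variables, which we call \emph{tags}. One tag gives the bag one of three equally
likely \emph{colors}. Another orders the bags, and settles all choices left open
below. Robin uses labels only through their tags, and each tag has a single
purpose. He needs no seed.

\smallskip\noindent\emph{Pages.}
Choose $t_1$ large, and put $t_{a+1}=t_a+\lceil b(t_a)/2\rceil$. \emph{Epoch}
$a$ consists of the nights $t_a\le i<t_{a+1}$. Write $S_a=S(t_a)$ and
$w_a=w(t_a)$. Since $t_{a+2}-1-t_a\le b(t_{a+1})$, every night $i$ of epochs $a$
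and $a+1$ satisfies $i-b(i)\le t_a$. So throughout these two epochs, Robin can
identify the bags that arrived by day $t_a$. It also follows that
$S_{a+1}\le\Lambda S_a$. The number $y_a$ of bags removed in epoch $a$ satisfies
$w_a/2\le y_a=o(S_a)$.

A \emph{page} of epoch $a$ is the set of all bags of one color that arrived by
day $t_a$ and are still in the cave. Put
\[
m_a=\bigl\lfloor\tfrac16w_a\log(eS_a/w_a)\bigr\rfloor,
\]
a nondecreasing sequence. Tags assign to each bag $x$ a uniform vector
$v_a(x)\in\mathbb F_2^{m_a}$. A page $U$ \emph{reads} $\sum_{x\in U}v_a(x)$.

Suppose that Robin can compute the same message $\mu\in\mathbb F_2^{m_a}$ on
every night of epoch $a$, without using $v_a$. He \emph{writes} $\mu$ on a page
as follows. Each night he looks for a subset of the page whose size is the
number of removals left in the epoch, and whose removal would make the page read
$\mu$. He removes $r(i)$ bags of this subset. If such a subset exists on the
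first night, then one exists on every later night, and the page ends up reading
$\mu$.

For large $a$, except with probability $e^{-S_a/C}$, all three pages start with
at least $S_a/4$ bags. The initial page $U$ and the message are independent of
the vectors $v_a(x)$. Sums over distinct nonempty subsets of $U$ are uniform and
pairwise independent. By Chebyshev's inequality, writing fails with conditional
probability at most $2^{m_a}/\binom{|U|}{y_a}$. For large $a$,
\[
\binom{|U|}{y_a}\ge\Bigl(\frac{S_a}{4y_a}\Bigr)^{y_a}
\ge\Bigl(\frac{S_a}{2w_a}\Bigr)^{w_a/2}\ge\Bigl(\frac{eS_a}{w_a}\Bigr)^{w_a/3}.
\]
Thus the conditional probability is at most $(eS_a/w_a)^{-w_a/6}$. As
$w_a\to\infty$, the total probability of failure in epoch $a$ is $O(S_a^{-2})$.

\smallskip\noindent\emph{Stages.}
Choose epochs $a_1<a_2<\cdots$ such that $N_k=S_{a_k}$ satisfies
$2\le N_{k+1}/N_k\le2\Lambda$. We call epoch $a_k$ \emph{stage} $k$. Lemma
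\ref{condense} gives $\sum m_{a_k}/N_k=\infty$. Because $N_k$ grows
geometrically, also $\sum(m_{a_k}-m_{a_{k-1}})/N_k=\infty$. Let
$\ell_k=m_{a_k}-m_{a_{k-1}}$ if this number is at least $k$, and $\ell_k=0$
otherwise. Then still
\begin{equation}\label{div}
\sum_k\ell_k/N_k=\infty.
\end{equation}
Given a large $k_0$, define
\[
q_{k_0}=1,\qquad p_k=\min\Bigl\{\frac12,\frac{\ell_k}{8q_kN_k}\Bigr\},\qquad
q_{k+1}=q_k\Bigl(1-\frac{p_k}2\Bigr).
\]
We claim that there is $k_1>k_0$ with $4q_{k_1}N_{k_1}\le w_{a_{k_1}}$. If not,
then for all $k>k_0$ we have $\ell_k/N_k\le h(w_{a_k}/N_k)/6\le\sqrt{q_k}$, and
therefore
\[
\sqrt{q_k}-\sqrt{q_{k+1}}\ge\frac{p_k\sqrt{q_k}}4
=\min\Bigl\{\frac{\sqrt{q_k}}8,\frac{\ell_k}{32N_k\sqrt{q_k}}\Bigr\}
\ge\frac{\ell_k}{32N_k}.
\]
This contradicts \eqref{div}. Fix the least such $k_1$.

\smallskip\noindent\emph{A campaign.}
Fix a \emph{target} color. In epochs $a_{k_0},\dots,a_{k_1}$, Robin tries to
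remove all bags of this color that arrived by day $t_{a_{k_0}}$. For
$k_0\le k<k_1$, fresh tags define $2^{\ell_k}$ \emph{tests}. Each bag fails each
test independently with probability $p_k$. One test is \emph{selected} at each
of these stages, by the following rule. The \emph{suspects} of stage $k$ are the
bags of the target color that are in the cave at the start of that stage and
pass the tests selected at stages $k_0,\dots,k-1$. The test selected at stage
$k$ is the first one that all its suspects pass, or simply the first one if
there is no such test.

In each epoch $a$ with $a_{k_0}\le a<a_{k_1}$, Robin reads the list of selected
tests from the page that he wrote in the previous epoch. (Initially the list is
empty.) If the epoch is a stage, he appends the newly selected test. He then
writes the list on a page of epoch $a$. The list fits, since
$\ell_{k_0}+\dots+\ell_k\le m_{a_k}$. The pages alternate between the two colors
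other than the target. So neither the page being read nor the set of suspects
changes during an epoch, and he computes the same list on each of its nights.

In epoch $a_{k_1}$, he reads the list and removes the suspects of stage $k_1$.
Spare removals come from the color that is neither the target nor that of the
page being read.

We bound the probability that the campaign fails. Let
$\eta_j=\prod_{k_0\le l<j}(1-p_l)\le q_j$. A bag that arrives after day
$t_{a_{j-1}}$ and by day $t_{a_j}$ passes the tests of stages $k_0,\dots,j-1$
with probability $\eta_j$, independently of all earlier bags. Hence the number
of suspects of stage $k$ is at most a sum of independent indicators with mean
\[
N_{k_0}+\sum_{k_0<j\le k}\eta_j(N_j-N_{j-1})\le q_kN_k.
\]
The inequality follows by induction, since $N_{k+1}\ge2N_k$ gives
\[
q_kN_k+q_k(1-p_k)(N_{k+1}-N_k)\le q_{k+1}N_{k+1}.
\]
By Chebyshev's inequality, there are more than $2q_kN_k$ suspects with
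probability at most $1/(q_kN_k)\le(2/3)^{k-k_0}/N_{k_0}$.

Suppose that there are at most $2q_kN_k$ suspects. A given test of stage $k$ is
passed by all of them with probability at least
\[
(1-p_k)^{2q_kN_k}\ge4^{-2p_kq_kN_k}\ge2^{-\ell_k/2}.
\]
If $\ell_k>0$, the probability that no test has this property is thus at most
$\exp(-2^{\ell_k/2})\le\exp(-2^{k/2})$. If $\ell_k=0$, every bag passes.

If none of these failures occurs, and all pages are large enough and are written
successfully, then every suspect of stage $k_0$ is a suspect of stage $k_1$. The
latter number at most $2q_{k_1}N_{k_1}\le w_{a_{k_1}}/2\le y_{a_{k_1}}$, so all
are removed. The probability of failure is therefore at most
\[
C\sum_{a\ge a_{k_0}}S_a^{-2}+\frac3{N_{k_0}}+\sum_{k\ge k_0}\exp(-2^{k/2}),
\]
which tends to $0$ as $k_0\to\infty$.

Robin runs infinitely many campaigns, one after another, taking the three target
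colors in turn. Their dates depend only on $r$, $s$, and $b$. Each bag is
targeted by campaigns whose probabilities of failure tend to $0$, so it is
removed with probability $1$.
\end{proof}

The tags could also come from a private table that assigns independent random
values to all possible labels. With such a table, the strategy works on any
label set, against any sequence of labels fixed in advance. Tsaban conjectured
that \Oldest{} is best among the random strategies that do not depend on the
label set \cite[Conjecture 5.1]{Ts}. The examples below show that this fails if
such tables are admitted. They say nothing about strategies that ignore the
labels altogether.

\section{How much memory helps}\label{helps}

Tsaban showed that for \Oldest, each constant memory bound is stronger than the
preceding one in a suitable game \cite[Section 3]{Ts}. When growth is at most
exponential and all strategies are allowed, only the first day counts. Below, a
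constant bound $c$ means $b(i)=\min\{c,i\}$, and the Sheriff is random.

\begin{cor}
Assume that $r$ is nondecreasing and $S(i+1)/S(i)$ is bounded. Whether Robin has
an almost-surely winning strategy in $RH(r,s,c)$ is the same for all constants
$c\ge1$. The answer for $c=0$ may be different.
\end{cor}
\begin{proof}
Restriction \ref{rest} holds, and $r(i-1)\le w(i)\le c\,r(i-1)$. So convergence
of \eqref{second} does not depend on $c\ge1$.

Now let $s(i)=2^i$, and $r(i)=\lceil2^i/(i\log^\gamma i)\rceil$ for large $i$,
with $r$ nondecreasing. The terms of \eqref{first} have order
$1/(i\log^\gamma i)$. For $c\ge1$, those of \eqref{second} have order
$1/(i\log^{\gamma-1}i)$. If $1<\gamma\le2$, then every strategy loses for $c=0$,
and \Oldest{} loses for all $c$, but Robin can win for $c=1$.
\end{proof}

If Robin removes only one bag each night, he needs a much longer memory.

\begin{cor}
Let $r\equiv1$, and let the memory bound $b$ be nondecreasing.
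\begin{enumerate}
\item If $b(i)=O(i/\log\log i)$, then for every $s$ satisfying Restriction
\ref{rest}, Robin can win $RH(1,s,b)$ almost surely if and only if he can win
$RH(1,s,0)$ almost surely.
\item If $b(i)\le i/2$ and $b(i)(\log\log i)/i\to\infty$, then there is $s$
satisfying Restriction \ref{rest} such that Robin can win $RH(1,s,b)$ almost
surely, but every strategy loses $RH(1,s,0)$ almost surely.
\end{enumerate}
\end{cor}
\begin{proof}
In both parts, $w(i)=b(i)$ for large $i$.

(1) Assume that $\sum1/S(i)<\infty$. We must show that \eqref{second} converges.
The terms with $b(i)/S(i)\le(\log S(i))^{-4}$ are at most
$2s(i)/(S(i)\log^2S(i))$, and these have a finite sum. For the other terms,
$i\ge b(i)\ge S(i)/\log^4S(i)$, and so
$\log(eS(i)/b(i))=O(\log\log i)$. They are therefore $O(i\,s(i)/S(i)^2)$, and
\[
\sum_i\frac{i\,s(i)}{S(i)^2}=\sum_j\sum_{i\ge j}\frac{s(i)}{S(i)^2}
\le\sum_j\frac2{S(j)}<\infty.
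\]

(2) Let $\omega_k$ be the minimum of $b(i)(\log k)/i$ over $2^k\le i<2^{k+1}$.
Then $\omega_k\to\infty$. For $j\ge1$, choose $K_j\ge1$ such that
$\omega_k\ge2^j$ for all $k\ge K_j$, and put
\[
\tau_k=\sum_{j\ge1}2^{-j}\frac{K_j}{(k+K_j)^2}.
\]
We have $\tau_k/4\le\tau_{k+1}\le\tau_k$ and $\tau_k=O(1/k)$. Moreover,
$\sum\tau_k<\infty$ and $\sum\tau_k\omega_k=\infty$, since each $j$ contributes
at least $1/2$ to the last sum.

Put $s(i)=1+\lceil1/\tau_k\rceil$ for $2^k\le i<2^{k+1}$. In this range $S(i)$
has order $i/\tau_k$. So Restriction \ref{rest} holds and \eqref{first}
converges. Also $b(i)/S(i)$ has order $\tau_kb(i)/i=O(1/k)$. For large $k$, this
range therefore contributes at least a constant multiple of $\tau_k\omega_k$ to
\eqref{second}, which diverges. Theorems \ref{zero} and \ref{main} complete the
proof.
\end{proof}

\section{Open problems}

Theorem \ref{zero} needs no growth condition, whereas Theorem \ref{main} uses
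one in both directions.

\begin{prob}
Against the random Sheriff, when can Robin win if the ratio $S(i+1)/S(i-b(i))$
is unbounded? This is open even for $b\equiv1$.
\end{prob}

Our proof of Theorem \ref{zero} also depends on measurability.

\begin{prob}
Let $b\equiv0$ and $\sum r(i)/S(i)<\infty$, and allow Robin arbitrary, possibly
nonmeasurable, random strategies on the label set $[0,1]$. Given such a
strategy, must there be a sequence of labels for which some bag stays forever
with positive probability?
\end{prob}

\end{document}
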